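# Optimal Seeger-Type Wasserstein PAC-Bayes Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Amit, Epstein, Moran and Meir (2022) introduced PAC-Bayes bounds based on integral probability metrics, including a template for fast-rate bounds of Seeger type. We determine how far their Wasserstein bounds can be improved for Lipschitz losses. The template itself gives no rate, even for an affine loss on an interval. Nevertheless, a Seeger-type Wasserstein bound holds, and on every separable metric space its best coefficient is of the order of the *doubling dimension*. Our main result gives matching upper and lower bounds for every finite class, every prior, every sample size and every Wasserstein radius. It also leads to a dichotomy: on a compact class, the worst-case kl-gap is either $O(\ln m/m)$ or unbounded at every sample size $m$.

## 1 Introduction and Related Work

PAC-Bayes (PB) bounds certify a learned posterior by comparing it with a prior. A particularly sharp form, due to Seeger (2002) and Maurer (2004), controls the binary relative entropy between the empirical and expected risks, which we call the *kl-gap*. When the empirical risk is small, this gives a rate of about $1/m$ instead of $1/\sqrt m$. Its complexity term, the KL divergence, is however infinite for many natural posteriors, including deterministic ones under a continuous prior.

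Amit et al. (2022) replaced the KL divergence by integral probability metrics. For a finite class $\mathcal H$ and a $G$-Lipschitz loss, their Theorem 12 bounds the generalization gap by

$$\sqrt{\frac{8G\ln(4|\mathcal H|/\delta)}{m}\,W_1(Q,P)+\frac{\ln(2m/\delta)}{2(m-1)}}.\tag{1}$$

They also gave a template for the kl-gap, which they instantiated only for total variation on finite classes.

Haddouche and Guedj (2023) extended square-root bounds of this kind to compact subsets of $\mathbb R^d$, with a coefficient of order $d\ln m$, and to certain Gaussian families. The general bounds of Viallard et al. (2023) allow heavy tails, but their Wasserstein term does not decay with $m$. Viallard et al. (2024) interpolated between KL and Wasserstein terms, taking a Lipschitz constant of the gap as an input. Beck et al. (2026) allowed general transport costs under a similar condition, and remarked that the kl-gap can be treated in the same way. To our knowledge, no earlier work gives a Wasserstein bound on the kl-gap with a $1/m$ coefficient for general Lipschitz losses, or a matching lower bound for a given class and prior.

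Chaining was combined with PB analysis by Audibert and Bousquet (2007), and more recently by Chu and Raginsky (2023) and Li and Xu (2026). Entropy functionals without a square root appear in Bernstein-type chaining (Dirksen, 2015) and in realizable online regression (Doron-Arad et al., 2026). We borrow labelled partitions and the greedy partitioning argument from Talagrand (1996); see also van Handel (2016). Nested bump functions were used for lower bounds in metric spaces by Kleinberg et al. (2019).

What is the best bound that the Wasserstein distance to a given prior can support? We answer this for Lipschitz losses.

The upper bounds rest on an exact identity. Every Lipschitz loss is a convex combination of $[0,1]$-valued losses, each depending on a coarse description of the hypothesis (Thm. 5). This turns KL-PB bounds into Wasserstein-PB bounds. For finite classes it gives the coefficient $2\ln|\mathcal H|$, where the constant 2 is sharp (Thm. 6). In general, $\ln|\mathcal H|$ can be replaced by the doubling dimension, and by nothing of smaller order (Thm. 7).

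The main result (Thm. 9) identifies the optimal bound for each prior. It covers the kl-gap, the ordinary gap, and the intermediate fast-rate forms. Its lower bound constructs a single loss that exploits the geometry around the whole prior, while keeping the prior's own risk small.

## 2 Preliminaries

### 2.1 The Learning Problem

Let $(\mathcal H,\rho)$ be a separable metric space with at least two points, and let $B(x,r)$ denote a closed ball. A *$G$-Lipschitz problem* consists of a distribution $\mathcal D$ and a measurable loss $\ell(h,z)\in[0,1]$ that is $G$-Lipschitz in $h$. Rescaling $\rho$ reduces to $G=1$, which we assume whenever $G$ is not displayed.

For $S\sim\mathcal D^m$, write $L(Q)$ and $\hat L(Q)$ for the expected and empirical risks, averaged over $h\sim Q$. Define

$$\Delta^{\rm kl}_S(Q)=\mathrm{kl}\big(\hat L(Q)\,\|\,L(Q)\big),\qquad \Delta^\lambda_S(Q)=L(Q)-(1+\lambda)\hat L(Q),\quad\lambda\in[0,1],$$

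where $\mathrm{kl}$ is the relative entropy between Bernoulli distributions. The ordinary generalization gap is $\Delta^0_S$. The distance $W_1(Q,P)$ is the infimum of $\mathbb E\rho(x,h)$ over couplings of $x\sim P$ and $h\sim Q$.

The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

### 2.2 PAC-Bayes Bounds

**Proposition 1 (Seeger-Type KL-PB Bound; Maurer, 2004, Thm. 5).** *For any $[0,1]$-valued loss, prior $P$, $m\ge8$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all $Q$ satisfy*

$$m\Delta^{\rm kl}_S(Q)\le \mathrm{KL}(Q\|P)+\ln(2\sqrt m/\delta).$$

**Definition 2 (Optimal Wasserstein-PB Bounds).** Fix $\mathcal H$, $m$ and $\delta$. Let $\mathcal K(P,w)$ be the infimum of all $b$ such that every 1-Lipschitz problem satisfies

$$\mathbb P\big\{m\Delta^{\rm kl}_S(Q)\le b\ \text{ for all $Q$ with } W_1(Q,P)\le w\big\}\ge1-\delta .$$

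Define $\mathcal E_\lambda(P,w)$ in the same way, with $\Delta^\lambda_S$ in place of $m\Delta^{\rm kl}_S$.

## 3 A Template for Seeger-Type Wasserstein Bounds

### 3.1 A Limitation of the Direct Template

With Lipschitz test functions, Proposition 5 of Amit et al. (2022) gives

$$m\Delta^{\rm kl}_S(Q)\le K_S\,W_1(Q,P)+\ln(2\sqrt m/\delta),$$

where $K_S$ is the Lipschitz constant of $h\mapsto m\Delta^{\rm kl}_S(h)$. This yields a rate only if $K_S=o(m)$.

**Proposition 3 (The Direct Template Gives No Rate).** *Let $\mathcal H=[0,1]$, $m\ge3$, $z\sim\mathrm{Bernoulli}(1/m)$ and $\ell(h,z)=h+(1-h)z$. Then $K_S\ge(m-1)/4$ with probability at least $1/4$.*

The proof is in Appendix A.1.

### 3.2 The Lifting Template

**Definition 4 (Code).** A *chain* is a sequence $(C_1,C_2,\dots)$ of nonempty subsets of $\mathcal H$ with $\operatorname{diam}C_k\le2^{-k}$. A *code* specifies:

- for each pair $(x,h)$, a chain whose sets all contain $h$, with length-$k$ prefix $\omega_k(x,h)$ measurable in $h$;
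- for each $x$ and $k$, a countably supported distribution $\nu_{x,k}$ that gives every such prefix positive mass.

Its *lengths* are $\Lambda_k(x,h)=-\ln\nu_{x,k}(\omega_k(x,h))$.

**Theorem 5 (Lifting Template).** *Fix a 1-Lipschitz problem and a code. There is a loss $g(\omega,z)\in[0,1]$, indexed by finite chains, such that*

$$\ell(h,z)=\sum_{k\ge1}2^{-k}g\big(\omega_k(x,h),z\big)\qquad\text{for all }x,h,z.\tag2$$

*Consequently, let $P$ be a countably supported prior and let $m\ge8$. With probability at least $1-\delta$, for all distributions $\eta,Q$ and all couplings $\pi$ of $x\sim\eta$ and $h\sim Q$,*

$$m\Delta^{\rm kl}_S(Q)\le\mathrm{KL}(\eta\|P)+\mathbb E_\pi\sum_{k\ge1}2^{-k}\Lambda_k(x,h)+\ln(2\sqrt m/\delta).$$

The proof (Appendix A.2) reads off the digits of $\ell(h,z)$ from successively better approximations of $h$, as in redundant number systems (Avizienis, 1961). The digits lie in $[0,1]$ and their weights sum to one. Hence $Q$ has exactly the same loss function as a posterior over chains, to which Proposition 1 applies.

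## 4 Explicit Wasserstein PAC-Bayes Bounds

In this section the upper bounds assume $m\ge8$. Taking $\eta=P$ gives a pure Wasserstein bound. Taking $\eta=Q$ recovers Proposition 1 up to an additive constant.

### 4.1 Wasserstein-PB Bound for Finite Classes

**Theorem 6 (Finite Classes).** *Let $\mathcal H$ be finite. For every $G$-Lipschitz problem and prior $P$, with probability at least $1-\delta$, all $Q,\eta$ satisfy*

$$m\Delta^{\rm kl}_S(Q)\le\mathrm{KL}(\eta\|P)+2G\,W_1(Q,\eta)\ln|\mathcal H|+\ln(4\sqrt m/\delta).$$

*The factor 2 cannot be replaced by a smaller constant.*

The proof (Appendix A.3) uses a continuous version of (2). By Pinsker's inequality, the theorem implies (1) with $\ln|\mathcal H|$ in place of $8\ln(4|\mathcal H|/\delta)$.

### 4.2 Wasserstein-PB Bound for Doubling Classes

Let $\kappa$ be the supremum of $\ln N$ over all $N$ such that some ball $B(x,2r)$ contains $N$ points at pairwise distances greater than $r$. This is the doubling dimension, up to a constant factor. For subsets of a $d$-dimensional normed space, comparing volumes gives $\kappa\le d\ln5$.

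**Theorem 7 (Doubling Classes).**

*(a) If $\kappa<\infty$, then for every $G$-Lipschitz problem and prior $P$, with probability at least $1-\delta$, all $Q,\eta$ satisfy*

$$m\Delta^{\rm kl}_S(Q)\le\mathrm{KL}(\eta\|P)+8\kappa G\,W_1(Q,\eta)+\ln(8\sqrt m/\delta).$$

*(b) Conversely, let $K,b\ge0$. Suppose that for all $G$ and $m$, all $G$-Lipschitz problems and all Dirac priors, with probability at least $1/2$ every Dirac posterior satisfies*

$$m\Delta^{\rm kl}_S(Q)\le KG\,W_1(Q,P)+b\ln(2m).$$

*Then $\kappa<\infty$ and $2K\ge\kappa-b\ln(3\kappa)-1$.*

The proof is in Appendix A.4. The example used for (b) has ordinary gap $1/2$, so a bound of the weaker form (1) also requires a doubling class.

Part (a) needs neither a bounded class nor uniform convergence, which bears on the first open direction of Amit et al. (2022). For instance, take $\mathcal H=\mathbb R$, and let $\ell(\cdot,z)$ linearly interpolate independent fair bits placed at the integers. Almost surely some hypothesis has gap $1/2$, yet (a) applies.

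### 4.3 Linear Regression Example

Consider inputs $u\in\mathbb R^d$ with $\|u\|\le r$, targets $|y|\le1$, hypotheses $\|h\|\le1/r$, and the loss $\frac14(h^\top u-y)^2$. This loss is $r$-Lipschitz, so

$$m\Delta^{\rm kl}_S(Q)\le13\,d\,r\,W_1(Q,P)+\ln(8\sqrt m/\delta).$$

The deterministic experiment of Amit et al. (2022, Table 3) has $d=10$, $r=1$, $\delta=0.05$ and $W_1\le0.05$. At $m=100$ the right side is below $13.9$. At their mean empirical risk of $0.0211$, this certifies a risk below $0.20$, against their reported $0.3175$.

## 5 The Optimal Bound for Every Prior

### 5.1 Matching Upper and Lower Bounds

A *rate function* is a nondecreasing $\varphi:[0,\infty)\to[0,\infty)$ such that $\varphi(0)=0<\varphi(1)$ and $\sqrt\varphi$ is concave. In particular, $\sqrt\varphi$ is subadditive.

**Definition 8 (Prior-Averaged Chaining Functional).** A *labelled partition* of a finite set $A$ is a refining sequence of partitions $\mathcal A_0=\{A\},\mathcal A_1,\dots$. For $k\ge1$, the cells of $\mathcal A_k$ have diameter at most $2^{-k}$. The children of each cell are numbered $1,2,\dots$, and $j_k(h)$ is the number of the cell of $\mathcal A_k$ containing $h$. Set

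$$T_\varphi(A)=\min_{\text{labelled partitions}}\ \max_{h\in A}\ \sum_{k\ge1}2^{-k}\varphi\big(\ln j_k(h)\big),$$

$$\Gamma_\varphi(P,w)=\sup\Big\{\mathbb E\,T_\varphi\big(B(X,R)\big):\ X\sim P,\ R\ge0,\ \mathbb ER\le w\Big\}.$$

The supremum is over joint distributions of $(X,R)$.

The functional $T_\varphi$ is monotone in $A$. For $\varphi(u)=\sqrt u$ and $\varphi(u)=u$, it is a version of Talagrand's $\gamma_2$ and $\gamma_1$, respectively. We use the rate functions

$$\xi_\theta(u)=\min\Big\{\frac{u^2}{\theta},\,u,\,m\theta\Big\},\qquad\varphi_\lambda(u)=\min\Big\{1,\sqrt{\frac um},\frac u{\lambda m}\Big\},$$

where the last entry of $\varphi_\lambda$ is omitted when $\lambda=0$.

**Theorem 9 (Optimal Wasserstein-PB Bounds).** *For every finite $\mathcal H$, prior $P$, $w\ge0$, $m\ge1$, $\delta\in(0,1/20]$ and $\lambda\in[0,1]$,*

$$\mathcal K(P,w)\ \asymp\ \sup_{\theta\in\{1,2,4,\dots\}}\Gamma_{\xi_\theta}(P,w)+\ln(1/\delta),\tag3$$

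$$\mathcal E_\lambda(P,w)\ \asymp\ \Gamma_{\varphi_\lambda}(P,w)+\varphi_\lambda\big(\ln(1/\delta)\big).\tag4$$

*Each upper bound holds for all $w$ simultaneously, on one event of probability at least $1-\delta$.*

The upper bounds (Appendix A.5) follow from (2). For the lower bounds (Appendix A.6), we select disjoint balls close to the prior and place a tree of bumps in each. We then discard the branches that carry much prior mass.

Three consequences help to interpret the theorem.

*(i) The prior matters only through the geometry of the balls around its points.* If the isometries of $\mathcal H$ act transitively, as on the Hamming cube, all priors have the same optimal bound up to constants.

*(ii) The kl-gap accumulates over a window of scales.* In (3), scales whose entropy lies between $\theta$ and $m\theta$ contribute in full, and the worst window determines the answer. Large $\theta$ corresponds to $\hat L\gg L$ or $1-\hat L\gg1-L$. If only an upper bound on the risk is wanted, (4) is the relevant formula.

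*(iii) The square root on $W_1$ in (1) can be removed.* Equation (4) gives

$$L(Q)\le(1+\lambda)\hat L(Q)+C\,G\,W_1(Q,P)\,\varphi_\lambda(\kappa)+C\varphi_\lambda\big(\ln(1/\delta)\big).$$

To see this, note that a ball of radius $s$ needs no splitting while $2^{-k}\ge2s$. Otherwise, repeated covering gives $\ln j_1\le\kappa\lceil\log_2(4s)\rceil$, and $\ln j_k\le2\kappa$ for $k\ge2$. Since $\varphi_\lambda$ is concave, $T_{\varphi_\lambda}(B(x,s))\le Cs\,\varphi_\lambda(\kappa)$.

### 5.2 A Dichotomy for Compact Classes

**Corollary 10 (Dichotomy).** *Let $\mathcal H$ be compact, with covering numbers $N(r)$. Put $M=\sup_{0<r\le1}r\ln N(r)$, and let $\delta\le1/20$.*

*(a) If $M<\infty$, then $\mathcal K(P,w)\le C\big(M\ln(2m)+\ln(1/\delta)\big)$ for all $P$ and $w$. The factor $\ln(2m)$ is necessary for some classes.*

*(b) If $M=\infty$, then $\mathcal K(P,w)=\infty$ for every $m$, every $P$ and every $w>0$.*

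The proof is in Appendix A.7.

## 6 Discussion

We have determined the best Wasserstein-PB bound for Lipschitz losses, up to universal constants. The upper bounds all come from one representation of the loss as a mixture over coarse descriptions of the hypothesis. The lower bounds are worst-case over losses and data distributions, so a particular problem may admit a better bound.

Two questions remain open here. *(i)* Over all $d$-dimensional normed spaces, the best coefficient in Theorem 7(a) lies between $(2\ln2-o(1))d$ and $(8\ln5)d$, with the lower bound given by the cube in Appendix A.3. Is the cube extremal? *(ii)* Which other integral probability metrics admit a representation like (2)?

## A Appendix: Proofs

We write $\operatorname{med}$ for the median of three numbers. Lemmas 11–15 are in Appendix B.

### A.1 Proof of the Limitation of the Direct Template (Prop. 3)

With probability $(1-1/m)^m\ge1/4$, all sample points are zero. On this event $m\Delta^{\rm kl}_S(0)=-m\ln(1-1/m)\ge1$.

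For $h>0$ we have $\hat L(h)=h$ and $L(h)=h+(1-h)/m$. The inequality $\mathrm{kl}(a\|b)\le(a-b)^2/(b(1-b))$ gives $m\Delta^{\rm kl}_S(h)\le1/(h(m-1))$, which also holds trivially at $h=1$. At $h=2/(m-1)$ the right side is $1/2$. Hence $K_S\ge(m-1)/4$. ∎

### A.2 Proof of the Lifting Template (Thm. 5)

Fix a chain and $z$. Put $a_0=0$, $b_k=\inf_{y\in C_k}\ell(y,z)$ and

$$a_k=\operatorname{med}\big(a_{k-1},\,b_k,\,a_{k-1}+2^{-k}\big),\qquad g\big((C_1,\dots,C_k),z\big)=2^k(a_k-a_{k-1})\in[0,1].$$

Suppose $h$ belongs to all the $C_k$, so that $\ell(h,z)\in[b_k,b_k+2^{-k}]$. We claim that $\ell(h,z)\in[a_k,a_k+2^{-k}]$. This holds for $k=0$. If it holds for $k-1$, then

$$\ell(h,z)-2^{-k}\le\min\{b_k,\,a_{k-1}+2^{-k}\}\le a_k\le\max\{a_{k-1},\,b_k\}\le\ell(h,z).$$

Letting $k\to\infty$ proves (2).

Now regard triples $(x,k,\omega)$ as hypotheses with loss $g(\omega,z)$. Define two distributions on triples, in both of which $k$ is drawn independently with probability $2^{-k}$:

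- the prior $\tilde P$ draws $x\sim P$ and $\omega\sim\nu_{x,k}$;
- the posterior $\tilde Q$ draws $(x,h)\sim\pi$ and sets $\omega=\omega_k(x,h)$.

By (2), $\tilde Q$ has the same empirical and expected risks as $Q$. The chain rule and $\tilde Q(\omega\mid x,k)\le1$ give

$$\mathrm{KL}(\tilde Q\|\tilde P)\le\mathrm{KL}(\eta\|P)+\mathbb E_\pi\sum_k2^{-k}\Lambda_k(x,h).$$

Proposition 1, applied with the prior $\tilde P$, completes the proof. ∎

### A.3 Proof of the Bound for Finite Classes (Thm. 6)

For $s\in[0,1]$ let $a_s=\operatorname{med}(0,\ \ell(x,z)-s/2,\ 1-s)$. This function of $s$ is continuous and piecewise linear, with slopes in $[-1,0]$, and $a_1=0$. Put $g_{x,s}(z)=-\partial_sa_s\in[0,1]$.

Let $s_0=\min\{1,2\rho(x,h)\}$. As in A.2, $\ell(h,z)\in[a_{s_0},a_{s_0}+s_0]$. Hence, for some $g'_{x,h}(z)\in[0,1]$,

$$\ell(h,z)=s_0\,g'_{x,h}(z)+\int_{s_0}^1g_{x,s}(z)\,ds.$$

Use hypotheses $(x,s,\omega)$ with $\omega\in\mathcal H\cup\{\star\}$. Their loss is $g_{x,s}$ if $\omega=\star$, and $g'_{x,\omega}$ otherwise. Draw $s$ uniformly and independently under both of the following distributions:

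- $\tilde P$ draws $x\sim P$, and takes $\omega=\star$ with probability $1/2$ and $\omega$ uniform on $\mathcal H$ otherwise;
- $\tilde Q$ draws $(x,h)$ from an optimal coupling of $\eta$ and $Q$, and takes $\omega=h$ if $s<s_0$ and $\omega=\star$ otherwise.

Then $\tilde Q$ has the same risks as $Q$, and

$$\mathrm{KL}(\tilde Q\|\tilde P)\le\mathrm{KL}(\eta\|P)+\ln2+\mathbb Es_0\cdot\ln|\mathcal H|.$$

Since $\mathbb Es_0\le2W_1(Q,\eta)$, Proposition 1 gives the bound.

For sharpness, let $\mathcal H=\{0\}\cup\{\pm\frac12\}^m$ with the sup-norm metric, and let $P$ be the point mass at $0$. Give the vertices independent fair bits as losses, and give $0$ the loss $1/2$. This problem is 1-Lipschitz. With probability at least $1-1/e$, some vertex has zero empirical risk. For that vertex, $W_1=1/2$ and $m\Delta^{\rm kl}_S=\ln(|\mathcal H|-1)$. Take $\delta=1/2$ and let $m\to\infty$. ∎

### A.4 Proof of the Bound for Doubling Classes (Thm. 7)

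**(a)** Put $r_k=2^{-k-1}$ for $k\in\mathbb Z$. For each $y$, fix an ordered maximal subset $\mathcal N_k(y)$ of $B(y,2r_k)$ with pairwise distances greater than $r_k$. It has at most $e^\kappa$ points and covers that ball to within $r_k$.

Given $x\ne h$, choose $j\in\mathbb Z$ with $r_j<\rho(x,h)\le2r_j$. For $x=h$, take $j=\infty$. Let $y_k=x$ for $k<j$. For $k\ge j$, let $y_k$ be the first point of $\mathcal N_k(y_{k-1})$ within $r_k$ of $h$. The chain of $(x,h)$ is $C_k=B(y_k,r_k)$, $k\ge1$.

To define $\nu_{x,k}$, run the same construction at random. Give the starting index $j$ probability $2^{-j}$ for $j\ge2$ and $2^{j-3}$ for $j\le1$. From that index on, draw $y_k$ uniformly from $\mathcal N_k(y_{k-1})$.

If $j\ge2$, then $\Lambda_k\le k\ln2+\kappa(k-j+1)_+$. For $k<j$, this uses that the random starting index exceeds $k$ with probability $2^{-k}$. Summing gives

$$\sum_k2^{-k}\Lambda_k\le\ln4+\kappa2^{2-j}.$$

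If $j\le1$, then $\Lambda_k\le(3-j)\ln2+\kappa(k-j+1)$. Since $\kappa\ge\ln2$, the weighted sum is at most $\ln4+\kappa(4-2j)\le\ln4+\kappa2^{2-j}$.

In both cases $2^{2-j}\le8\rho(x,h)$. Theorem 5 now proves (a) for countably supported priors.

For a general prior, push both $P$ and $\eta$ through a measurable, countably valued map that moves points by at most $1/i$. The KL term does not increase, and the Wasserstein distance increases by at most $1/i$. With probability at least $1-\delta$, the resulting bound holds for infinitely many $i$. Let $i\to\infty$.

**(b)** Take $N\ge2$ points $t_i\in B(x,2r)$ at pairwise distances greater than $r$. Let $G=1/r$ and $m=\lfloor\log_2N\rfloor$, and let $P$ be the point mass at $x$. For $z$ uniform on $\{0,1\}^N$, set

$$\ell(h,z)=\max_i z_i\big(1-\rho(h,t_i)/r\big)_+ .$$

Then $\ell(t_i,z)=z_i$. With probability at least $1-1/e>1/2$, some $t_i$ has empirical risk $0$ and expected risk $1/2$. For this point, $m\Delta^{\rm kl}_S=m\ln2\ge\ln N-1$ and $GW_1\le2$. Therefore

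$$\ln N\le2K+b\ln(3\ln N)+1.$$

So $N$ is bounded, and its largest value gives the claim. ∎

### A.5 Proof of the Upper Bounds in Thm. 9

For a finite chain $\omega$, let $\hat L(\omega)$ and $L(\omega)$ be the risks under $g$. Define

$$U(\omega)=\max\big\{m\,\mathrm{kl}(\hat L(\omega)\|L(\omega)),\ \ln(\hat L(\omega)/L(\omega))\big\}\ge0,$$

with $U=0$ when $L(\omega)=0$. The first entry exceeds $u$ with probability at most $2e^{-u}$ (Hoeffding, 1963, Thm. 1). By Markov's inequality, the second does so with probability at most $e^{-u}$. Hence $\mathbb Ee^{U/2}\le4$.

Given a rate function $\varphi$, take the code of Lemma 11 and put

$$Z_{x,k}=\sum_\omega\nu_{x,k}(\omega)e^{U(\omega)/2}\ge1.$$

Let $W_1(Q,P)\le w$. Write $\langle\cdot\rangle$ for the average over an optimal coupling of $x\sim P$ and $h\sim Q$, and over $k$ with weights $2^{-k}$. The quantity $\langle Z\rangle$ does not depend on $Q$, and $\mathbb E\langle Z\rangle\le4$.

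We have $U(\omega_k)\le2\Lambda_k+2\ln Z_{x,k}$, and $\varphi(2a+2b)\le8\varphi(a)+8\varphi(b)$. Lemma 11 therefore gives

$$\big\langle\varphi(U(\omega_k))\big\rangle\le C\,\Gamma_\varphi(P,w)+C\varphi(1)+8\big\langle\varphi(\ln Z)\big\rangle.\tag5$$

**Upper bound in (4).** Let $a\le b$ and $v=m\,\mathrm{kl}(a\|b)$. The standard inequality $b-a\le\sqrt{2bv/m}$ gives, for $\lambda>0$,

$$b-(1+\lambda)a\le2\sqrt{2bv/m}-\lambda b\le\frac{2v}{\lambda m}.$$

The left side is also at most $\min\{1,\sqrt{2v/m}\}$. Thus $\Delta^\lambda_S(\omega)\le2\varphi_\lambda(U(\omega))$ for every $\omega$ and $\lambda$.

By (2), $\Delta^\lambda_S(Q)=\langle\Delta^\lambda_S(\omega_k)\rangle$. Apply (5) with $\varphi=\varphi_\lambda$. By concavity and Markov's inequality, its last term is at most $8\varphi_\lambda(\ln(4/\delta))$ with probability at least $1-\delta$.

**Upper bound in (3).** Put

$$I(a,b)=a\ln(a/b)-a+b=\sup_{t\in\mathbb R}\big[ta-(e^t-1)b\big]\ge0.$$

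Then $\mathrm{kl}(a\|b)=I(a,b)+I(1-a,1-b)$. It suffices to bound $mI(\hat L(Q),L(Q))$ with probability $1-\delta/2$, and then to apply the same bound to the loss $1-\ell$. Write

$$Y_t=m\big[t\hat L-(e^t-1)L\big].\tag6$$

Given $t$, let $\theta=2^j$ with $j\ge0$ the least integer such that $t\le2\theta$. We claim that

$$Y_t(\omega)\le1+2\xi_\theta(U(\omega)).$$

We always have $Y_t\le\min\{U,2m\theta\}$, which settles the case $j=0$. If $j\ge1$ and $Y_t>0$, then $\hat L/L>(e^t-1)/t\ge e^{t/2}$. So $U\ge\theta/2$, which means $U\le2U^2/\theta$, and the claim follows.

Use a separate code for each $\xi_{2^j}$, with corresponding variable $Z^{(j)}$. With probability at least $1-\delta/2$, we have $\langle Z^{(j)}\rangle\le16\cdot2^j/\delta$ for all $j$. Since $\ln Z\le j+\ln(1+2^{-j}Z)$, Jensen's inequality gives

$$\big\langle\xi_{2^j}(\ln Z^{(j)})\big\rangle\le2j^22^{-j}+2\ln(1+16/\delta)\le C\ln(1/\delta).$$

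By (2), $Y_t(Q)=\langle Y_t(\omega_k)\rangle$. Apply the claim and (5), and take the supremum over $t$. ∎

### A.6 Proof of the Lower Bounds in Thm. 9

We use the loss of Lemma 14, with independent Bernoulli coordinates $z_{n,i}$ of mean $p_n$. The quantity $\Pi_\psi$ is defined before Lemma 12.

**Lower bound in (3).** Fix $j\ge0$ and $t=2^j$, and take $\psi=\psi_j$ from Lemma 13. Set

$$s_n=\min\{m,\lfloor n/t\rfloor\},\qquad p_n=e^{-t}s_n/m.$$

Then $\psi_j(n)/2\le ts_n\le n$. If $s_n\ge1$, a given coordinate has exactly $s_n$ ones in the sample with probability

$$\binom m{s_n}p_n^{s_n}(1-p_n)^{m-s_n}\ge e^{-ts_n}e^{-2mp_n}\ge e^{-2n}.$$

If $s_n=0$, this probability is 1. We have $\sum_{n\ge1}\exp(-16^ne^{-2n})<0.2$. So, with probability above $0.8$, every $n$ has an index $i_n$ whose coordinate has exactly $s_n$ ones.

For such a coordinate, the linear form (6) equals

$$s_n(t-1+e^{-t})\ge ts_n/e\ge\psi_j(n)/6.$$

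By Lemma 14(ii),

$$Y_t(P)\ge-me^tL(P)=-\sum_{n,i}s_n\beta_{n,i}(P)\ge-1.$$

The posterior of Lemma 14(iii) therefore satisfies $m\Delta^{\rm kl}_S(Q)\ge Y_t(Q)\ge c\,\Pi_{\psi_j}-1$. Hence $\mathcal K(P,w)\ge c\sup_j\Pi_{\psi_j}-1$. By Lemmas 12 and 13,

$$\mathcal K(P,w)\ge c\sup_\theta\Gamma_{\xi_\theta}(P,w)-C.$$

Next take a Bernoulli loss that does not depend on $h$, with mean $1-(2\delta)^{1/m}$. With probability $2\delta$ its empirical risk is zero, so $\mathcal K(P,w)\ge\ln(1/(2\delta))\ge\frac12\ln(1/\delta)\ge1$. A suitable convex combination of the two estimates proves the claim.

**Lower bound in (4).** Take $\psi=\varphi_\lambda$, and let $p_n$ be given by Lemma 15 with $u=n$. We have $\sum_{n\ge1}\exp(-16^ne^{-n/2}/4)<0.1$. So, with probability above $0.9$, every $n$ has an index $i_n$ whose empirical mean $\hat z_{n,i_n}$ satisfies

$$p_n-(1+\lambda)\hat z_{n,i_n}\ge\varphi_\lambda(n)/64.$$

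Lemma 15, Lemma 14(ii) and $\varphi_\lambda(n)\le n\varphi_\lambda(1)$ give $\mathbb E|\Delta^\lambda_S(P)|\le\frac3{16}\varphi_\lambda(1)$. Thus $\Delta^\lambda_S(P)\ge-\varphi_\lambda(1)$ with probability at least $13/16$.

Both events hold with probability above $0.7$. On them, the posterior of Lemma 14(iii) has $\Delta^\lambda_S(Q)\ge c\,\Pi_{\varphi_\lambda}-\varphi_\lambda(1)$. By Lemma 12,

$$\mathcal E_\lambda(P,w)\ge c\,\Gamma_{\varphi_\lambda}(P,w)-C\varphi_\lambda(1).$$

Finally, apply Lemma 15 with $u=\ln(1/\delta)$ to a loss that does not depend on $h$. Since $\sqrt\delta/4>\delta$, we get $\mathcal E_\lambda(P,w)\ge\varphi_\lambda(\ln(1/\delta))/64\ge\varphi_\lambda(1)/64$. Combine the two estimates as before. ∎

### A.7 Proof of the Dichotomy (Cor. 10)

**(a)** Covering by balls of radius $2^{-k-1}$ gives every finite $A\subseteq\mathcal H$ a labelled partition with $\ln j_k\le u_k:=M2^{k+1}$. Hence, for every $\theta$,

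$$T_{\xi_\theta}(A)\le2M\sum_k\min\{u_k/\theta,\,1,\,m\theta/u_k\}\le CM\ln(2m).$$

Theorem 9, with $w=\operatorname{diam}\mathcal H$, bounds the kl-gap on all of $A$. Take increasing finite sets with dense union. Continuity of probability and lower semicontinuity of $\mathrm{kl}$ extend the bound to all $h\in\mathcal H$. Joint convexity extends it to all $Q$.

For necessity, let $\mathcal H=\prod_{k=0,5,10,\dots}\{1,\dots,32^{2^k}\}$. The distance between two points is $2^{-k}$, where $k$ is the first index at which they differ. This class has $M<\infty$. Its truncation to the indices with $2^k\le m$ carries a packing tree with $n_v=2^{k_v}$, whose $\psi_0$-value is at least $c\ln(2m)$. Losses on the truncation extend to $\mathcal H$ by ignoring the other coordinates. For $w=1$, Appendix A.6 gives $\mathcal K\ge c\ln(2m)-1$.

**(b)** For $r\le1/2$, take $N\ge N(2r)$ points at pairwise distances greater than $2r$. Let $z$ be uniform on them, and let $\ell(h,z)=(r-\rho(h,z))_+$. Every hypothesis has expected risk at most $r/N$.

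Put $\tau=\min\{1,w/\operatorname{diam}\mathcal H\}$. Let $Q$ mix $P$ with the point mass at the first sample point, giving the latter weight $\tau$. Then $W_1(Q,P)\le w$ and $\hat L(Q)\ge\tau r/m$. Taking $t=\ln N$ in (6) yields

$$m\Delta^{\rm kl}_S(Q)\ge\tau r\ln N-mr.$$

When $M=\infty$, the right side is unbounded over $r$. ∎

## B Appendix: Technical Lemmas

Throughout this appendix $\mathcal H$ is finite.

**Lemma 11 (Codes from Partitions).** *For every rate function $\varphi$ there is a code such that, for all $x,h$,*

$$\sum_k2^{-k}\varphi(\Lambda_k(x,h))\le C\,T_\varphi\big(B(x,\rho(x,h))\big)+C\varphi(1).$$

*Proof.* Fix $x$. For $i\ge1$, let $A_i$ be the largest ball around $x$ with $T_\varphi(A_i)\le2^i\varphi(1)$, and fix an optimal labelled partition of it. Give a chain of $k$ nested cells of this partition the weight

$$2^{-i}\prod_{l\le k}\frac1{j_l(j_l+1)}.$$

For each $k$ the weights sum to at most 1. Normalize them to obtain $\nu_{x,k}$.

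Encode $h$ by its cells in the first $A_i$ that contains it. Then $\Lambda_k\le i+k+2\sum_{l\le k}\ln j_l$. Subadditivity of $\sqrt\varphi$ and the Cauchy–Schwarz inequality give

$$\varphi(\Lambda_k)\le2(i+k)^2\varphi(1)+24\sum_{l\le k}(3/2)^{k-l}\varphi(\ln j_l).$$

Hence

$$\sum_k2^{-k}\varphi(\Lambda_k)\le Ci^2\varphi(1)+96\,T_\varphi(A_i)\le C2^i\varphi(1).$$

This settles the case $i=1$. If $i\ge2$, then $h\notin A_{i-1}$, so $2^{i-1}\varphi(1)<T_\varphi(B(x,\rho(x,h)))$. ∎

**Packing trees.** A *packing tree* in $A$ is a finite rooted tree whose nodes $v$ have centres $t_v\in A$ and integer levels $k_v\ge0$, subject to three conditions:

- the children of $v$ have level $k_v+5$;
- their centres are more than $2^{-k_v}/4$ apart;
- if $k_v\ge1$, their centres lie in $B(t_v,2^{-k_v})$.

For an internal node, let $n_v=\lfloor\log_{32}(\text{number of children})\rfloor$. Let $\psi$ be nondecreasing with $\psi(0)=0$. The *$\psi$-value* of the tree is the minimum, over root-to-leaf paths, of $\sum_v2^{-k_v}\psi(n_v)$, where the sum runs over the internal nodes of the path.

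Let $V_\psi(A)$ be the largest $\psi$-value of a packing tree in $A$. The maximum exists, because nodes of large level cannot branch. For the given $P$ and $w$, define $\Pi_\psi$ as $\Gamma_\varphi(P,w)$ was defined, with $V_\psi$ in place of $T_\varphi$.

**Lemma 12 (Greedy Partitioning).** *Every rate function satisfies $T_\varphi(A)\le80V_\varphi(A)+32\varphi(1)$. Hence $\Gamma_\varphi(P,w)\le80\,\Pi_\varphi+32\varphi(1)$.*

*Proof.* We follow Talagrand's greedy argument. Let $V_k(t)$ be the largest value of a packing tree in $A$ whose root has centre $t$ and level $k$.

Split each cell of $\mathcal A_k$ as follows. At step $i$, choose a remaining point $t_i$ that maximizes $V_{k+5}$. The remaining points within $2^{-k}/4$ of $t_i$ form child number $i$, which has diameter at most $2^{-k-1}$.

Suppose $h$ falls in child number $j$. It was available at steps $1,\dots,j$, so $V_{k+5}(t_i)\ge V_{k+5}(h)$ for all $i\le j$. Attaching optimal trees at $t_1,\dots,t_j$ to a root with centre $h$ and level $k$ gives

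$$V_k(h)\ge2^{-k}\varphi\big(\lfloor\log_{32}j_{k+1}(h)\rfloor\big)+V_{k+5}(h).$$

Summing over $k\ge0$ yields

$$\sum_{k\ge0}2^{-k}\varphi\big(\lfloor\log_{32}j_{k+1}(h)\rfloor\big)\le5V_\varphi(A).$$

Finally, if $n=\lfloor\log_{32}j\rfloor$, then $\ln j\le4(n+1)$, so $\varphi(\ln j)\le32(\varphi(n)+\varphi(1))$. ∎

**Lemma 13 (Selecting One Window).** *Let $\psi_j(n)=\min\{n,m2^j\}\,\mathbf 1\{n\ge2^j\}$. For every $\theta\in\{1,2,4,\dots\}$, we have $\Pi_{\xi_\theta}\le C+C\sup_{j\ge0}\Pi_{\psi_j}$.*

*Proof.* Since $\xi_1\le2\xi_2$, we may assume $\theta=2^J$ with $J\ge1$. Considering the dyadic interval that contains an integer $n$ shows that

$$\xi_\theta(n)\le1+4\sum_{j=1}^J2^{j-J}\psi_j(n).$$

Take a packing tree of $\xi_\theta$-value $V>2$. Along a path, $\sum_v2^{-k_v}\le2$. Also $\sum_j(3/4)^{J-j}\le4$. So every root-to-leaf path has an index $j\in\{1,\dots,J\}$ with

$$\sum_v2^{-k_v}\psi_j(n_v)\ge(3/2)^{J-j}(V-2)/16.$$

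Colour its leaf with such a $j$.

Working upwards, give each internal node a colour $j$ held by at least a $2^{-j}$ fraction of its children. Such a colour exists because $\sum_{j\ge1}2^{-j}\le1$. Let $j$ be the colour of the root. Starting from the root, keep only children of colour $j$.

If $n_v\ge2^j$, the new value of $n_v$ satisfies $n'_v\ge n_v-j\ge n_v/2$. Thus $\psi_{j-1}(n'_v)\ge\psi_j(n_v)/2$ at every kept node. It follows that, for every $A$,

$$V_{\xi_\theta}(A)\le2+32\sum_{j=1}^J(2/3)^{J-j}\,V_{\psi_{j-1}}(A).$$

Apply this to $A=B(X,R)$ and take expectations. ∎

**Lemma 14 (One Loss for the Whole Prior).** *Let $\psi$ be nondecreasing with $\psi(0)=0$. There are functions $\beta_{n,i}\ge0$ on $\mathcal H$, indexed by $n\ge1$ and $1\le i\le16^n$, of which finitely many are nonzero, with the following properties. Here $\beta(P)=\int\beta\,dP$.*

*(i) For all $z_{n,i}\in[0,1]$, the loss $\ell(h,z)=\sum_{n,i}\beta_{n,i}(h)z_{n,i}$ is 1-Lipschitz and $[0,1]$-valued.*

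*(ii) $\sum_{n,i}n\,\beta_{n,i}(P)\le1/16$.*

*(iii) For every sequence of indices $(i_n)$, there is a mixture $Q=(1-\tau)P+\tau Q'$ with $W_1(Q,P)\le w$ such that $\beta_{n,i}(Q')=0$ for $i\ne i_n$, and*

$$\tau\sum_n\beta_{n,i_n}(Q')\,\psi(n)\ge\Pi_\psi/160.$$

*Proof.* If $\Pi_\psi=0$, take all functions to be zero and $Q=P$. Otherwise $w>0$, and we put $\sigma=\Pi_\psi/(2w)$.

*Step 1: choose the balls.* Let $s(x)$ be the largest $s\ge0$ with $V_\psi(B(x,s))\ge\sigma s$. By monotonicity, $V_\psi(B(x,r))\le\sigma(r+s(x))$ for all $r$. Hence $\Pi_\psi\le\sigma w+\sigma\,\mathbb E_Ps$, that is, $\mathbb E_Ps\ge w$.

Now use Vitali's selection procedure. Scan the points in decreasing order of $s$. Select $x$ if $\rho(x,x')>2s(x)+2s(x')$ for every previously selected $x'$. Call the selected points $x_a$, and put $s_a=s(x_a)$. Every $x$ then has an index $a(x)$ with

$$s_{a(x)}\ge s(x),\qquad\rho(x,x_{a(x)})\le4s_{a(x)}.$$

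In each $B(x_a,s_a)$, choose a packing tree of value at least $\sigma s_a$.

*Step 2: record the geometry.* Embed $\mathcal H$ isometrically in a normed space by $h\mapsto\rho(h,\cdot)\in\ell_\infty(\mathcal H)$. From now on, balls are taken in that space. For a node $u$ with parent $v$, put $r_u=2^{-k_v}$ and $D_u=B(t_u,r_u/8)$.

Siblings have disjoint balls. If $u'$ is a child of $u$, then $D_{u'}\subseteq B(t_u,9r_u/256)$, which lies in the interior of $B(t_u,r_u/16)$. Consequently, incomparable nodes of one tree have disjoint balls.

If $n_v\ge1$, then $u$ has a sibling, so $r_u/4<2s_a$ and $D_u\subseteq B(x_a,2s_a)$. The balls $B(x_a,2s_a)$ are pairwise disjoint.

*Step 3: prune and define the bumps.* At each internal node $v$, keep the $16^{n_v}$ children with the smallest $P(D_u)$, and number them. Throughout, $n_v$ retains its value from before pruning. For each remaining node $u$ whose parent has $n_v\ge1$, set

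$$\beta_u(y)=\min\big\{r_u/16,\ (r_u/8-\|y-t_u\|)_+\big\}.$$

Let $\beta_{n,i}$ be the sum of the $\beta_u$ over all such nodes that have number $i$ and a parent with $n_v=n$.

*Step 4: verify (i).* The function $\beta_u$ is 1-Lipschitz, and is locally constant outside the closed shell $\{r_u/16\le\|y-t_u\|\le r_u/8\}$. By Step 2, these finitely many shells are pairwise disjoint. So $\ell(\cdot,z)$ is locally 1-Lipschitz on a normed space, and therefore 1-Lipschitz. At any point, at most one bump of each size is nonzero. Hence $0\le\ell\le\sum_{k\ge0}2^{-k}/16\le1$.

*Step 5: verify (ii).* Fix $k$, and consider the nodes $v$ of level $k$ with $n_v\ge1$. Before pruning, the balls of all their children are pairwise disjoint. The kept children of $v$ carry at most a fraction $16^{n_v}/32^{n_v}=2^{-n_v}$ of the prior mass of all its children. Since $n2^{-n}\le1/2$, level $k$ contributes at most $2^{-k}/32$. Summing over $k\ge0$ gives (ii).

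*Step 6: verify (iii).* Descend each pruned tree, taking child number $i_{n_v}$ at $v$, or the only child if $n_v=0$. Let $h_a$ be the centre of the leaf reached in tree $a$. By Step 2, $\beta_u(h_a)=r_u/16$ for the bumps on this path, and all other bumps vanish at $h_a$. Thus

$$\sum_n\beta_{n,i_n}(h_a)\,\psi(n)\ge\sigma s_a/16.$$

For $X\sim P$, let $Q'$ be the distribution of $h_{a(X)}$. Put $\bar s=\mathbb Es_{a(X)}\ge w$ and $\tau=w/(5\bar s)$. Since $\rho(x,h_{a(x)})\le5s_{a(x)}$, we have $W_1(Q,P)\le w$. The sum in (iii) is at least $\tau\sigma\bar s/16=\Pi_\psi/160$. ∎

**Lemma 15 (One Coin).** *For every $u\ge1$ there is $p\in(0,1/2]$ such that the mean $\hat p$ of $m$ independent Bernoulli$(p)$ variables satisfies*

$$\mathbb P\big\{p-(1+\lambda)\hat p\ge\varphi_\lambda(u)/64\big\}\ge\tfrac14e^{-u/2},\qquad\mathbb E\big|p-(1+\lambda)\hat p\big|\le3\varphi_\lambda(u).$$

*Proof.* Put

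$$\varepsilon=\varphi_\lambda(u)/32,\qquad\bar q=\min\{1/4,\ \varepsilon/(2\lambda)\},\qquad q=\lfloor m\bar q\rfloor/m,\qquad p=q+\varepsilon,$$

with $\bar q=1/4$ when $\lambda=0$. On the event $\hat p\le q$, we have $p-(1+\lambda)\hat p\ge\varepsilon/2$.

A binomial distribution with integer mean has that mean as a median (Kaas and Buhrman, 1980). So the event has probability at least $1/2$ under Bernoulli$(q)$ sampling. Applying the Cauchy–Schwarz inequality to the likelihood ratio gives

$$\tfrac14\le\mathbb P\{\hat p\le q\}\Big(1+\frac{\varepsilon^2}{p(1-p)}\Big)^m\le\mathbb P\{\hat p\le q\}\,e^{2m\varepsilon^2/p}.$$

It remains to check that $2m\varepsilon^2/p\le u/2$.

- If $m\bar q\ge1$, then $p\ge\bar q/2$. The exponent is at most $\max\{16m\varepsilon^2,\,8\lambda m\varepsilon\}\le u/4$.
- If $m\bar q<1$, the exponent equals $2m\varepsilon$, and either $m\le3$ or $m\varepsilon<2\lambda$. In the first case $2m\varepsilon\le3/16$. In the second, combining with $m\varepsilon\le u/(32\lambda)$ gives $2m\varepsilon\le\sqrt u/2$.

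For the second claim, the expectation is at most $\lambda p+2\sqrt{p/m}$, and $\lambda p\le3\varepsilon/2\le\varphi_\lambda(u)$. The inequality $\sqrt{p/m}\le\varphi_\lambda(u)$ is immediate unless $\varphi_\lambda(u)=u/(\lambda m)$. In that case $p/m=\lambda p/(\lambda m)\le\varphi_\lambda(u)^2$. ∎
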